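# On the Smoothed and Pathwise Complexity of Cyclic Coordinate Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Cyclic coordinate descent is a standard solver for $\ell_1$ regularized learning problems, and it often needs few sweeps even when the number $d$ of features is huge. Existing finite time bounds do not explain this. They grow polynomially with $d$, either directly or through the global smoothness constant. We show that such growth occurs in the worst case, and then remove it in two ways. Our main result is a smoothed analysis. For every nonnegative convex loss with coordinatewise Lipschitz gradient, a small random perturbation of the penalty weights makes the method converge linearly from the first sweep, at a rate that depends only polylogarithmically on $d$. No strong convexity, isotonicity or incoherence is needed. Our second result uses no perturbation. Under a standard sparse eigenvalue condition, the unmodified pathwise algorithm for the Lasso converges linearly at a rate independent of $d$.

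## 1 Introduction

Many high dimensional estimators are computed by solving

$$\min_{x\in\mathbb R^d}\ F(x):=f(x)+\sum_{j=1}^d\lambda_j|x_j|, \tag{1}$$

where $f$ is a smooth convex loss and the weights $\lambda_j$ usually share a common value $\lambda$. The Lasso and $\ell_1$ regularized logistic regression are the main examples. Since Friedman et al. (2007), a method of choice has been to sweep through the coordinates in a fixed order, minimizing over one at a time.

Saha and Tewari (2010) sought finite time guarantees that would account for this success. Under an isotonicity assumption and a special initialization, they showed that the cyclic method does at least as well as gradient descent. They also suggested that it should, like stochastic coordinate descent (Shalev-Shwartz and Tewari, 2009), converge at rate $O(1/k)$ without these restrictions.

Such rates are now known, but they deteriorate in the regime for which $\ell_1$ regularization is intended. For a Lasso with $n$ observations and normalized features, the global smoothness constant is at least $d/n$. Even matching the bound for gradient descent therefore allows a number of sweeps proportional to $d/n$. We prove three results about this dependence on the dimension.

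1. **It is present in the worst case.** There is a Lasso problem with three observations on which the method, started at zero, needs $d/40$ sweeps to halve its error (Theorem 2).

2. **It disappears under a small perturbation, for every smooth convex loss.** Perturb the weights at random by a relative amount at most $\sigma$. With probability $0.99$, the method reaches accuracy $\varepsilon f(0)$ within
$$\operatorname{poly}\big(f(0)/\lambda^2,\ 1/\sigma,\ \log d\big)\cdot\log(1/\varepsilon)$$
sweeps (Theorem 13). The bound involves neither $n$, nor the global smoothness constant, nor any condition number. The theorem also covers Gaussian perturbations of the data matrix.

3. **It is absent under the usual statistical assumptions.** Suppose the signal is $s$-sparse and the design has well behaved sparse eigenvalues. Then, with warm starts, the method halves its error every $O(\log^2(2s))$ sweeps (Theorem 14). On every such instance, gradient descent with its standard step needs $\Omega(d/n)$ iterations (Theorem 15).

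The purpose of these results is to explain an existing algorithm. The exponents in the second result and the constants in the third are large, and we have not optimized them.

**Related Work.** Rates without isotonicity were obtained by Beck and Tetruashvili (2013), Sun and Hong (2015) and Hong et al. (2017); see also Kamri et al. (2025). Sun and Ye (2021) showed that cyclic order can be polynomially slower than random order on unregularized quadratics. Our hard instance adapts the familiar slowly rotating projections (e.g., Evron et al., 2022) to an $\ell_1$ penalty and a zero start. Linear convergence is known for structured losses, but only asymptotically or with instance dependent constants (Luo and Tseng, 1992; Tibshirani, 2017).

Smoothed analysis is due to Spielman and Teng (2004). For the simplex method, Vershynin (2009) obtained polylogarithmic dependence on the number of constraints. Kelner and Spielman (2006) perturbed only right hand sides, which is the role our weights play in the dual of (1). Anagnostides and Sandholm (2024) proved smoothed linear rates, polynomial in the dimension, for gradient methods in matrix games. We know of no earlier smoothed analysis of cyclic coordinate descent for (1).

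Our growth lemma is a quantitative, dimension free relative of generic quadratic growth (Drusvyatskiy et al., 2016). Its proof borrows from the stability of the perturbed leader (Kalai and Vempala, 2005) and the gap arguments of Beier and Vöcking (2006). The greedy construction of a net is standard (cf. Zhang, 2002).

Under restricted eigenvalue conditions, Agarwal et al. (2012) and Xiao and Zhang (2013) proved fast rates for gradient methods with suitably enlarged steps. The work closest to our third result is Zhao et al. (2018). A plain sweep may activate too many coordinates for sparse eigenvalues to apply, so they admit new coordinates by a greedy, randomized or truncated rule. We show that no such modification is needed.

**Outline.** Section 2 fixes notation. Section 3 describes the algorithms and states the lower bound. Section 4 introduces our assumptions and analyzes a single sweep. Section 5 derives the convergence rates, and Section 6 lists open questions. Three calculations are deferred to the appendix.

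## 2 Preliminaries and Notation

Throughout, $d\ge2$, $[d]=\{1,\dots,d\}$, and $\|\cdot\|$ is the Euclidean or spectral norm. The vector $v_I$ agrees with $v$ on $I$ and vanishes elsewhere. We write $\operatorname{sgn}(t)$ for the subdifferential of $|t|$, and $S_\tau(t)=\operatorname{sign}(t)(|t|-\tau)_+$ for shrinkage. The optimality gap and the Bregman divergence are

$$G(x)=F(x)-\min F,\qquad D(x',x)=f(x')-f(x)-\langle\nabla f(x),x'-x\rangle .$$

**Definition 1.** A function $f:\mathbb R^d\to[0,\infty)$ is *coordinate smooth* if it is convex and differentiable, and $D(x+te_j,x)\le t^2/2$ for all $x,t,j$.

We always assume that $f$ is coordinate smooth. The constant in the definition is a normalization, obtained by rescaling coordinates. An example is $f(x)=\varphi(Xx)$, where $\varphi\ge0$ is convex with 1-Lipschitz gradient and $X\in\mathbb R^{n\times d}$ has unit columns $a_j$. This includes suitably scaled logistic and Huber losses. The *Lasso* is the case $f(x)=\frac12\|y-Xx\|^2$.

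A unit gradient step in coordinate $j$ lowers a coordinate smooth function by at least half its squared $j$th partial derivative. Applying this to the nonnegative functions $f$ and $D(\cdot,x)$ gives

$$\|\nabla f(x)\|_\infty^2\le2f(x),\qquad \|\nabla f(x')-\nabla f(x)\|_\infty^2\le 2D(x',x). \tag{2}$$

In particular, $\|\nabla f(x+te_j)-\nabla f(x)\|_\infty\le|t|$.

A point $x^\star$ minimizes $F$ if and only if $-\nabla_jf(x^\star)\in\lambda_j\operatorname{sgn}(x_j^\star)$ for all $j$. In that case

$$G(x)=D(x,x^\star)+\sum_j\big(\lambda_j|x_j|+x_j\nabla_jf(x^\star)\big), \tag{3}$$

and every term on the right is nonnegative.

Fix $\lambda>0$ with $\lambda_j\ge\lambda$ for all $j$, and fix $M\ge\max\{f(0),\lambda^2\}$. Put

$$\rho=M/\lambda^2,\qquad B=M/\lambda,\qquad \mathcal X=\{x:F(x)\le M\}.$$

The set $\mathcal X$ contains zero and all minimizers. Its points satisfy $\|x\|_1\le B$ and $G(x)\le M$.

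## 3 Algorithms

A *sweep* takes $x=z^0$ to $x^+=z^d$ through points $z^1,\dots,z^d$, where $z^j$ differs from $z^{j-1}$ only in coordinate $j$. There are two standard updates.

**Cyclic Coordinate Descent (CCD).** Set $z^j_j=S_{\lambda_j}\big(x_j-\nabla_jf(z^{j-1})\big)$.

**Cyclic Coordinate Minimization (CCM).** Let $z^j$ be any minimizer of $F$ on the line $z^{j-1}+\mathbb Re_j$.

The names follow Saha and Tewari, although our CCD takes the longer step allowed by the coordinatewise smoothness constant. For the Lasso the two methods coincide. We write $x^{(k)}$ for the iterate after $k$ sweeps.

In practice the Lasso is solved along a decreasing grid of penalties (Friedman et al., 2007).

**Pathwise Coordinate Descent.** Start at $x=0$, which is optimal for $\lambda^{(0)}=\|X^\top y\|_\infty$. For $i=1,2,\dots$, choose $\lambda^{(i)}\in[\lambda^{(i-1)}/2,\lambda^{(i-1)})$ and perform $k$ sweeps from the current point with all weights equal to $\lambda^{(i)}$.

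For comparison, **Gradient Descent (GD)** for the Lasso iterates the map $x\mapsto S_{\lambda/\|X\|^2}\big(x-\nabla f(x)/\|X\|^2\big)$, with shrinkage applied to each coordinate.

The following theorem shows that no worst case bound in terms of $\rho$ can be sublinear in $d$.

**Theorem 2.** For every $d\ge5$ and $\lambda>0$ there is a Lasso problem with $n=3$, unit columns, all weights equal to $\lambda$, and $\|y\|\le3\lambda$, such that $G(0)=\lambda^2/2$ and the iterates from $x^{(0)}=0$ satisfy

$$G(x^{(k)})\ge(1-20k/d)\,G(0)\qquad\text{for all }k\ge0.$$

*Proof.* See Appendix A. ∎

In this example every coordinate is at its threshold when visited. Each moves very little, so the objective barely decreases, but together these moves carry the residual a long way. Both of our upper bounds work by excluding such behavior.

## 4 Analysis

In the smoothed model, the function $f$ and the order of the coordinates are arbitrary. The weights are then drawn once, and the algorithm is run on the resulting problem.

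**Assumption 3.** The weights $\lambda_j\ge\lambda$ are independent. For some $K\ge1$, their densities $\pi_j$ and distribution functions $\Phi_j$ satisfy

$$\pi_j(t)\le\frac K\lambda W_j(t),\qquad\text{where } W_j(t):=\Phi_j(t)+\frac1d .$$

Equivalently, $\log W_j$ is $(K/\lambda)$-Lipschitz. There are two main examples.

**Lemma 4.**

(a) *Perturbed weights.* Let $0<\sigma\le1$ and let the $U_j$ be independent and uniform on $[0,1]$. The weights
$$\lambda_j=\lambda\Big(1+\sigma\frac{\log(1+dU_j)}{\log(1+d)}\Big)\in[\lambda,(1+\sigma)\lambda]$$
satisfy Assumption 3 with $K=\log(1+d)/\sigma$.

(b) *Perturbed data.* Let $n\ge2$, $\beta\in(0,1)$ and $0<\sigma\le1/(2\sqrt n+4\sqrt{\log(d/\beta)})$. Obtain $A$ by adding independent $N(0,\sigma^2)$ noise to the entries of any $n\times d$ matrix with unit columns. Rewrite $\varphi(Ax)+2\lambda\|x\|_1$ in the form (1) by normalizing the columns of $A$. Conditionally on an event of probability at least $1-\beta$, and on the normalized columns, Assumption 3 holds with $K=(8+16\sqrt{\log d})/\sigma$.

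*Proof.* See Appendix B. ∎

The next lemma is deterministic. It contains everything the smoothed analysis uses about the algorithms.

**Lemma 5.** Consider a sweep $x\to x^+$ of CCD or CCM. Put $h=x^+-x$ and $\Delta=F(x)-F(x^+)$. There are $\xi_j\in\lambda_j\operatorname{sgn}(x_j^+)$ and $\delta_j\ge0$ such that

$$\Delta\ge\sum_j\Big(\tfrac12\delta_j^2+(\lambda_j-|\xi_j|)\,\delta_j\Big), \tag{4}$$

$$|\xi_j+\nabla_jf(x)|\le\sum_{i\le j}\delta_i,\qquad |\xi_j+\nabla_jf(x^+)|\le\sum_{i\ge j}\delta_i . \tag{5}$$

For the Lasso, $\delta_j=|h_j|$ and $\xi_j=\langle a_j,y-Xz^j\rangle$.

*Proof.* For CCD, take $\xi_j=-\nabla_jf(z^{j-1})-h_j$ and $\delta_j=|h_j|$. For CCM, take $\xi_j=-\nabla_jf(z^j)$ and $\delta_j=\|\nabla f(z^j)-\nabla f(z^{j-1})\|_\infty\le|h_j|$. In both cases the optimality condition of the update says that $\xi_j\in\lambda_j\operatorname{sgn}(x_j^+)$.

We have $f(z^{j-1})-f(z^j)\ge\xi_jh_j+\delta_j^2/2$, by Definition 1 for CCD and by (2) for CCM. Since $\xi_jx_j^+=\lambda_j|x_j^+|$, it follows that

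$$F(z^{j-1})-F(z^j)\ge\tfrac12\delta_j^2+\lambda_j|x_j|-\xi_jx_j\ge\tfrac12\delta_j^2+(\lambda_j-|\xi_j|)|x_j| .$$

If $|\xi_j|<\lambda_j$, then $x_j^+=0$, so $|x_j|=|h_j|\ge\delta_j$. Summing over $j$ proves (4).

For both methods, step $i$ changes the gradient by at most $\delta_i$ in the supremum norm. Moreover, $-\xi_j$ is within $\delta_j$ of both $\nabla_jf(z^{j-1})$ and $\nabla_jf(z^j)$. For CCD this uses the fact that $\nabla_jf(z^j)-\nabla_jf(z^{j-1})$ lies between $0$ and $h_j$. The triangle inequality gives (5). ∎

Note that $g:=\nabla f(x^+)+\xi$ is a subgradient of $F$ at $x^+$. In the next two subsections, Assumption 3 is in force, $\beta\in(0,1)$, and

$$\eta:=\lambda/(8K).$$

### 4.1 Few Coordinates Are Near Their Thresholds

Under Assumption 3, a coordinate is about as likely to exceed its threshold clearly as to lie close to it. If no coordinate clearly exceeds its threshold, few should therefore be close. We need this uniformly in $x$, because the iterates depend on the weights.

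**Lemma 6.** Let $m=320K^2\rho^{3/2}\log_2(2d+1)+\log_2(ed/\beta)$. With probability at least $1-\beta$, the following holds for all $x\in\mathcal X$ and $t\in[d]$. If $|\nabla_jf(x)|\le\lambda_j+\eta$ for all $j\le t$, then at most $m$ indices $j\le t$ satisfy $|\nabla_jf(x)|\ge\lambda_j-2\eta$.

*Proof.* We first approximate the gradients by a finite family. For $x\in\mathcal X$, (2) gives

$$D(0,x)\le M+\sqrt{2M}\,B\le\tfrac52\rho^{3/2}\lambda^2 .$$

Start with $x'=0$. While some $j$ has $|\nabla_jf(x')-\nabla_jf(x)|>\eta$, change $x'_j$ by $\pm\eta$ so as to lower $D(x',x)$ by more than $\eta^2/2$. This process stops after at most $q=320K^2\rho^{3/2}$ steps. Hence $\|\nabla f(x')-\nabla f(x)\|_\infty\le\eta$ for some $x'$ in the deterministic set

$$\mathcal N=\{x'\in\eta\mathbb Z^d:\|x'\|_1\le q\eta\},\qquad|\mathcal N|\le(2d+1)^q .$$

Now fix $x'\in\mathcal N$ and $t$, and put $c_j=|\nabla_jf(x')|$. Let $\mathcal E$ be the event that $\lambda_j\ge c_j-2\eta$ for all $j\le t$. Let $Y$ count the indices $j\le t$ with $\lambda_j\in[c_j-2\eta,c_j+3\eta]$. If the lemma fails at $t$ for a point approximated by $x'$, then $\mathcal E$ occurs and $Y>m$.

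Write $\alpha_j=\Phi_j(c_j-2\eta)$ and $\alpha'_j=\Phi_j(c_j+3\eta)-\alpha_j$. Assumption 3 gives

$$\alpha_j'\le(e^{5/8}-1)(\alpha_j+1/d)\le\alpha_j+1/d.$$

By independence,

$$\mathbb E\big[2^Y\mathbf 1_{\mathcal E}\big]=\prod_{j\le t}(1-\alpha_j+\alpha_j')\le(1+1/d)^d\le e .$$

Thus $\mathbb P(\mathcal E,\,Y>m)\le e2^{-m}$. A union bound over $x'$ and $t$ completes the proof. ∎

The gradient may change substantially during a sweep. We therefore apply Lemma 6 only to the initial part of the sweep, before this has happened.

**Lemma 7.** On the event of Lemma 6, every sweep from a point of $\mathcal X$ satisfies

$$\Delta\ge\frac{\min\{\|g\|_\infty,\eta\}^2}{2(m+1)} .$$

*Proof.* Let $t\in\{0,\dots,d\}$ be the largest index with $\sum_{i\le t}\delta_i\le\eta$. For $j\le t$, (5) shows that $|\xi_j|$ and $|\nabla_jf(x)|$ differ by at most $\eta$. In particular, $|\nabla_jf(x)|\le\lambda_j+\eta$. By Lemma 6, all but at most $m$ indices $j\le t$ then have $|\xi_j|<\lambda_j-\eta$.

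Let $J$ consist of the exceptional indices, together with $t+1$ if $t<d$. Put

$$H_1=\sum_{j\in J}\delta_j,\qquad H_2=\sum_{j\le t,\ j\notin J}\delta_j,\qquad \theta=\min\Big\{\sum_{j=1}^d\delta_j,\ \eta\Big\}.$$

The choice of $t$ gives $H_1+H_2\ge\theta$. Hence $\theta^2\le H_1^2+2\eta H_2$: this is clear if $H_1\ge\theta$, and otherwise $\theta^2-H_1^2\le2\theta(\theta-H_1)\le2\eta H_2$. By (4) and the Cauchy–Schwarz inequality,

$$\Delta\ge\frac{H_1^2}{2(m+1)}+\eta H_2\ge\frac{\theta^2}{2(m+1)} .$$

Finally, $\|g\|_\infty\le\sum_j\delta_j$ by (5). ∎

### 4.2 Quadratic Growth

We next show that the perturbation supplies curvature, even though none was assumed. The growth holds on all of $\mathcal X$ and in the $\ell_1$ norm, which is dual to the norm in Lemma 7.

**Lemma 8.** Let $Q=(45K\rho/\beta)^2$. With probability at least $1-2\beta$, the function $F$ has a unique minimizer $x^\star$, and

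$$\|x-x^\star\|_1^2\le Q\,G(x)\qquad\text{for all }x\in\mathcal X .$$

*Proof.* Let $x^\star$ be any minimizer and let $S$ be its support.

*Step 1: sensitivity to one weight.* Fix all weights except the $j$th. Let $V_j(t)$ be the optimal value of (1) when the $j$th weight is $t>0$. This function is concave and nondecreasing, with values in $[0,M]$. Its right derivative $u_j$ is therefore nonincreasing, with $0\le u_j(t)\le M/t$. Write $u_j(t)=\nu_j((t,\infty))$ for a measure $\nu_j$.

For all $x$ and all $w>-\lambda_j$,

$$V_j(\lambda_j+w)\le F(x)+w|x_j| . \tag{6}$$

Taking $x=x^\star$ gives $u_j(\lambda_j)\le|x_j^\star|$. Consequently $\sum_ju_j(\lambda_j)\le B$.

Define the maximal function

$$T_j=\sup_{0<w\le\eta}\frac{\nu_j\big((\lambda_j-w,\lambda_j+w)\big)}{w}.$$

We claim that

$$\sum_j\mathbb P(T_j>\tau)\le12K\rho/\tau\qquad\text{for all }\tau>0. \tag{7}$$

We use the Hardy–Littlewood covering argument, conditionally on the other weights. Any compact set of values $\lambda_j\ge\lambda$ with $T_j>\tau$ is covered by finitely many open intervals $I\subset(\lambda-\eta,\infty)$ satisfying $|I|\le2\eta$ and $|I|<2\nu_j(I)/\tau$. In a minimal subcover, each point lies in at most two intervals. On each interval, $W_j$ varies by a factor of at most $e^{1/4}$. By inner regularity,

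$$\mathbb P\big(T_j>\tau\mid(\lambda_i)_{i\ne j}\big)\le\frac{4e^{1/4}K}{\lambda\tau}\int_{(\lambda-\eta,\infty)}W_j\,d\nu_j .$$

By Fubini's theorem, the integral equals

$$\mathbb E\big[u_j(\lambda_j)\mid(\lambda_i)_{i\ne j}\big]+u_j(\lambda-\eta)/d .$$

The last term is at most $8B/(7d)$. Taking expectations and summing over $j$ bounds the left side of (7) by $4e^{1/4}(15/7)KB/(\lambda\tau)\le12K\rho/\tau$, as claimed.

In particular, all $T_j$ are finite almost surely, and $\sum_j\mathbb P(T_j\ge1)\le12K\rho$. Put $Z=\sum_j\sqrt{T_j}\,\mathbf 1\{T_j\ge1\}$. Then

$$\mathbb EZ\le12K\rho+\int_1^\infty\frac{12K\rho}{\tau}\frac{d\tau}{2\sqrt\tau}=24K\rho .$$

Thus $Z\le24K\rho/\beta$ with probability at least $1-\beta$.

*Step 2: coordinates in the support.* The definition of $T_j$ gives $|u_j(\lambda_j+w)-u_j(\lambda_j)|\le T_j|w|$ for $|w|<\eta$. Integrating and using (6), we obtain

$$w\big(u_j(\lambda_j)-|x_j|\big)\le G(x)+T_jw^2/2\qquad\text{for all }x\text{ and }|w|\le\eta. \tag{8}$$

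With $x=x^\star$ and $w\to0$ from both sides, this shows that $u_j(\lambda_j)=|x_j^\star|$.

Let $j\in S$, and move $x_j^\star$ toward zero by a small amount $w>0$. The resulting point has gap at most $w^2/2$, so (8) gives $T_j\ge1$. Hence $|S|\le\sum_{j\in S}\sqrt{T_j}\le Z$.

For general $x$, use (8) with the appropriate sign and $|w|=\min\{\eta,\sqrt{2G(x)/T_j}\}$, or with $w\to0$ if $G(x)=0$. Summing over $S$ yields

$$\sum_{j\in S}\big||x_j|-|x_j^\star|\big|\le Z\sqrt{2G(x)}+Z\,G(x)/\eta . \tag{9}$$

*Step 3: coordinates outside the support.* Minimize $F$ subject to $x_j=0$. Any two solutions have Bregman divergence zero, by the analogue of (3), so they have the same gradient by (2). Let $c_j$ be the absolute value of its $j$th entry. This number does not depend on $\lambda_j$.

If $j\notin S$, then $c_j=|\nabla_jf(x^\star)|\le\lambda_j$. Therefore $\lambda_j<c_j$ forces $j\in S$ and $T_j\ge1$, which gives $\sum_j\mathbb E\Phi_j(c_j)\le12K\rho$. Put $\gamma=\beta\lambda/(26K^2\rho)$. By Assumption 3,

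$$\sum_j\mathbb P(c_j\le\lambda_j<c_j+\gamma)\le(e^{K\gamma/\lambda}-1)(12K\rho+1)\le\beta .$$

So, with probability at least $1-\beta$, every $j\notin S$ has $|\nabla_jf(x^\star)|\le\lambda_j-\gamma$.

*Step 4: combining the bounds.* Suppose both good events occur, and let $v=x-x^\star$. For $j\notin S$, the $j$th term of the sum in (3) is at least $\gamma|v_j|$. For $j\in S$ we have $|v_j|=\big||x_j|-|x_j^\star|\big|$, unless $x_j$ and $x_j^\star$ have opposite signs. In that case $|v_j|$ is larger by at most $2|x_j|$, while the $j$th term in (3) is $2\lambda_j|x_j|\ge2\gamma|x_j|$. Together with (9), this gives

$$\|v\|_1\le Z\sqrt{2G(x)}+(Z/\eta+1/\gamma)\,G(x).$$

Multiply by $\|v\|_1$. Use $\|v\|_1Z\sqrt{2G(x)}\le\frac12\|v\|_1^2+Z^2G(x)$ in the first term and $\|v\|_1\le2B$ in the second. We find

$$\|v\|_1^2\le\big(2Z^2+4B(Z/\eta+1/\gamma)\big)G(x)\le\Big(\frac{1152}{\beta^2}+\frac{872}{\beta}\Big)K^2\rho^2\,G(x)\le Q\,G(x).$$

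Uniqueness follows by taking $x$ to be another minimizer. ∎

### 4.3 Warm Starts for the Lasso

We now drop Assumption 3 and consider the Lasso with all weights equal to $\lambda$. We write $F_\lambda$ and $G_\lambda$ when the penalty needs to be shown. The role of the perturbation is taken by the sparse Riesz condition of Zhang and Huang (2008).

**Assumption 9.** There are a vector $\bar x$ with at most $s\ge1$ nonzero entries, constants $0<\mu\le L$, and an integer $p\ge7000\,sL/\mu$, such that

$$\mu\|v\|^2\le\|Xv\|^2\le L\|v\|^2\quad\text{whenever $v$ has at most $2p$ nonzero entries.}$$

Call $\lambda>0$ *admissible* if $\lambda\ge2\|X^\top(y-X\bar x)\|_\infty$. This is the usual requirement that the penalty dominate the noise. Put

$$E_\lambda=\lambda^2s/\mu,\qquad\ell=\lceil\log_2(2p+1)\rceil,\qquad\Lambda=3\ell L .$$

We use two standard consequences of the assumption (cf. Bickel et al., 2009). First, $\|(X^\top u)_I\|^2\le L\|u\|^2$ whenever $|I|\le2p$. Second, for $|T|\le p$ and any $v$,

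$$\sqrt\mu\,\|v_T\|-\sqrt{L/p}\,\|v_{T^c}\|_1\le\|Xv\|\le\sqrt L\,\|v\|+\sqrt{L/p}\,\|v_{T^c}\|_1 . \tag{10}$$

To see this, sort the entries outside $T$ by magnitude, split them into blocks of size $p$, and join the largest block to $T$. The Euclidean norms of the other blocks sum to at most $\|v_{T^c}\|_1/\sqrt p$.

**Lemma 10.** Under Assumption 9, let $\lambda$ be admissible.

(a) If $G_\lambda(x)\le48E_\lambda$, then at most $p/2$ indices satisfy $|\nabla_jf(x)|>3\lambda/4$.

(b) If $G_\lambda(x)\le E_\lambda$ and $\lambda'\in[\lambda/2,\lambda]$ is admissible, then $G_{\lambda'}(x)\le48E_{\lambda'}$.

*Proof.* Let $v=x-\bar x$ and let $T$ be the support of $\bar x$. Admissibility gives

$$F_\lambda(x)-F_\lambda(\bar x)\ge\tfrac12\|Xv\|^2+\tfrac\lambda2\|v\|_1-2\lambda\|v_T\|_1 .$$

By (10), $\|v_T\|_1\le\sqrt{s/\mu}\,\|Xv\|+\|v\|_1/8$. Also $2\lambda\sqrt{s/\mu}\,\|Xv\|\le\frac14\|Xv\|^2+4E_\lambda$. Hence, for every $x$,

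$$\tfrac14\|Xv\|^2+\tfrac\lambda4\|v\|_1\le F_\lambda(x)-F_\lambda(\bar x)+4E_\lambda\le G_\lambda(x)+4E_\lambda . \tag{11}$$

Taking $x$ to be a minimizer in the first inequality shows that $G_\lambda(\bar x)\le4E_\lambda$.

In (a), (11) gives $\|Xv\|^2\le208E_\lambda$. Each index in question has $|\langle a_j,Xv\rangle|>\lambda/4$. If there were more than $p/2$ of them, we would have $p\lambda^2/32<208LE_\lambda$. This means $p<6656\,sL/\mu$, a contradiction.

In (b), (11) gives $\lambda\|v\|_1\le20E_\lambda$. Therefore

$$F_{\lambda'}(x)-F_{\lambda'}(\bar x)\le E_\lambda+(\lambda-\lambda')\|v\|_1\le11E_\lambda\le44E_{\lambda'} .$$

Adding $G_{\lambda'}(\bar x)\le4E_{\lambda'}$ finishes the proof. ∎

The next lemma is a restricted form of the triangular truncation bound used by Oswald (1994) and Sun and Hong (2015). It does not require $h$ to be sparse.

**Lemma 11.** Under Assumption 9, let $|T|\le p$, let $j_1,\dots,j_q$ be distinct indices with $q\le2p$, and let $I_1\subseteq\dots\subseteq I_q\subseteq[d]$. For every $h\in\mathbb R^d$,

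$$\Big(\sum_{i=1}^q\langle a_{j_i},Xh_{I_i}\rangle^2\Big)^{1/2}\le\ell L\Big(\|h\|+\frac{\|h_{I_q\setminus T}\|_1}{\sqrt p}\Big).$$

*Proof.* See Appendix C. ∎

Earlier pathwise analyses keep every iterate within the range of the sparse eigenvalue condition. We avoid this by showing that a sweep which ends outside that range has already made enough progress.

**Lemma 12.** Under Assumption 9, if $\lambda$ is admissible and $G(x)\le48E_\lambda$, then a sweep from $x$ satisfies $G(x^+)\le(\Lambda^2/\mu)\,\Delta$.

*Proof.* If $\Delta>p\lambda^2/(128\Lambda^2)$, then $(\Lambda^2/\mu)\Delta\ge48E_\lambda\ge G(x^+)$, and we are done. Suppose from now on that

$$\Delta\le p\lambda^2/(128\Lambda^2). \tag{12}$$

Call $j$ *tight* if $|\xi_j|>7\lambda/8$. Let $t$ be the position of the $p$th tight index, or $t=d$ if there are fewer than $p$. Let $T$ be the set of tight indices in $[t]$. By (4) and (12),

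$$\|h\|\le\sqrt{2\Delta},\qquad\|h_{[t]\setminus T}\|_1\le8\Delta/\lambda\le\sqrt{p\Delta}.$$

So the bound in Lemma 11 is at most $\Lambda\sqrt\Delta$ whenever $I_q\subseteq[t]$.

Since $\xi_j+\nabla_jf(x)=-\langle a_j,Xh_{[j]}\rangle$, we obtain

$$\sum_{j\in T}\big(\xi_j+\nabla_jf(x)\big)^2\le\Lambda^2\Delta\le p\lambda^2/128 .$$

If $|T|=p$, then by Lemma 10(a) at least $p/2$ terms on the left would exceed $\lambda^2/64$, which is impossible. Hence $|T|<p$ and $t=d$. Every nonzero coordinate of $x^+$ is tight, so $x^+$ is supported on $T$.

By Lemma 10(a), any minimizer $x^\star$ has at most $p/2$ nonzero entries. Thus $v=x^+-x^\star$ is supported on a set $J$ with $|J|\le2p$. We have $g_j=\langle a_j,Xh_{[d]\setminus[j]}\rangle$. Listing $J$ in decreasing order and applying Lemma 11 gives $\|g_J\|\le\Lambda\sqrt\Delta$. Finally,

$$G(x^+)\le\langle g,v\rangle-\tfrac12\|Xv\|^2\le\|g_J\|\|v\|-\tfrac\mu2\|v\|^2\le\frac{\Lambda^2\Delta}{2\mu}.\qquad∎$$

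## 5 Convergence Rates

The estimates for a single sweep now combine to give our main theorem. The letter $C$ denotes an absolute constant.

**Theorem 13.** Let $f$ be any coordinate smooth function, let the weights satisfy Assumption 3, and let $0<\beta<1/3$. The following bounds hold simultaneously for CCD and CCM, for all starting points with $F(x^{(0)})\le M$ (including zero), and for all $k\ge1$.

(a) With probability at least $1-\beta$,
$$G(x^{(k)})\le CK^4\rho^{5/2}\log(d/\beta)\,\frac Mk .$$

(b) With probability at least $1-3\beta$,
$$G(x^{(k)})\le\Big(1-\frac1N\Big)^kG(x^{(0)}),\qquad N=\frac{CK^4\rho^{7/2}\log(d/\beta)}{\beta^2}.$$

*Proof.* By (4), all iterates remain in $\mathcal X$. Work on the event of Lemma 6, and note that $m+1=O(K^2\rho^{3/2}\log(d/\beta))$. Consider a sweep with $G^+:=G(x^+)>0$. Convexity gives

$$G^+\le\|g\|_\infty\|x^+-x^\star\|_1 . \tag{13}$$

For (a), (13) gives $\|g\|_\infty\ge G^+/(2B)$, while $\eta=M/(8KB)\ge G^+/(8KB)$. By Lemma 7, $\Delta\ge(G^+)^2/R$, where $R=128(m+1)K^2\rho M$. Since $G^+\le M\le R$,

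$$\frac1{G^+}-\frac1{G(x)}\ge\frac1{G^+}-\frac1{G^++(G^+)^2/R}=\frac1{R+G^+}\ge\frac1{2R}.$$

Summing over sweeps gives $G(x^{(k)})\le2R/k$.

For (b), assume also the event of Lemma 8. Then (13) gives $\|g\|_\infty^2\ge G^+/Q$. Moreover, $\eta^2=M/(64K^2\rho)\ge G^+/Q$. Lemma 7 now yields

$$G^+\le2(m+1)Q\,\big(G(x)-G^+\big).$$

Hence $G^+\le(1-1/N)G(x)$ for any $N\ge1+2(m+1)Q$. ∎

For the weights of Lemma 4(a) and fixed $\beta$, we get $N=O(\sigma^{-4}\rho^{7/2}\log^5d)$. For Gaussian perturbations of the data, we get $N=O(\sigma^{-4}\rho^{7/2}\log^3d)$.

The perturbation in Lemma 4(a) changes the objective at every point by a factor of at most $1+\sigma$. In the example of Theorem 2 we can take $\rho=9/2$. Changing its weights by at most one percent thus reduces the number of sweeps needed to halve the error from $\Omega(d)$ to $O(\log^5d)$.

We turn to the pathwise algorithm.

**Theorem 14.** Suppose Assumption 9 holds, and put $N'=1+9\ell^2L^2/\mu$. Run Pathwise Coordinate Descent with $k\ge4N'$ sweeps per grid value. At every admissible grid value $\lambda$, its output $x$ satisfies

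$$G_\lambda(x)\le48\,\frac{\lambda^2s}{\mu}\,e^{-k/N'} .$$

*Proof.* The admissible values form an initial segment of the grid, and the gap at $\lambda^{(0)}$ is zero. Suppose a stage ends with gap at most $E_\lambda$, and the next value $\lambda'$ is admissible. By Lemma 10(b), the next stage starts with gap at most $48E_{\lambda'}$. By Lemma 12, each sweep multiplies the gap by at most $1-1/N'$. This gives the stated bound at $\lambda'$. Since $48e^{-4}<1$, the induction continues. ∎

To solve a single admissible problem with $\lambda<\lambda^{(0)}$ to accuracy $\varepsilon\le E_\lambda$, halve the penalty at each stage until $\lambda$ is reached, and use extra sweeps only at the last stage. The total number of sweeps is

$$O\Big(\frac{L^2}{\mu}\log^2p\cdot\Big(1+\log\frac{\lambda^{(0)}}{\lambda}+\log\frac{E_\lambda}{\varepsilon}\Big)\Big).$$

The proof is unaffected if the order changes between sweeps. It also allows additional descent steps between sweeps, such as passes over the active set.

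As an example, let the rows of the design be independent centered Gaussian vectors whose common covariance has bounded condition number, and normalize the columns. The usual covering argument (Baraniuk et al., 2008) gives Assumption 9 with high probability, with $L,1/\mu=O(1)$ and $p=O(s)$, once $n$ exceeds a constant multiple of $s\log(ed/s)$. The computational guarantee therefore holds at the usual order of sample size for sparse recovery.

Under the same assumption, gradient descent is slow already at the first grid value.

**Theorem 15.** Suppose Assumption 9 holds and $\lambda=\lambda^{(1)}$ is admissible. The GD iterates started at zero satisfy

$$G(x^{(k)})\ge(1-2Lnk/d)\,G(0).$$

*Proof.* Let $w=S_\lambda(X^\top y)$, so that $-w\in\partial F(0)$. By Lemma 10, $w$ has at most $p/2$ nonzero entries. Hence $F(w/L)\le F(0)-\|w\|^2/(2L)$, which gives $\|w\|^2\le2L\,G(0)$.

The first GD iterate is $w/\|X\|^2$. The GD map is nonexpansive, so later steps are no longer than the first, and $\|x^{(k)}\|\le k\|w\|/\|X\|^2$. By convexity,

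$$F(0)-F(x^{(k)})\le k\|w\|^2/\|X\|^2 .$$

It remains to note that $\|X\|^2\ge\operatorname{tr}(XX^\top)/n=d/n$. ∎

Thus, when $d/n$ is large, the advantage of CCM over GD that Saha and Tewari established under isotonicity holds by a polynomial factor under Assumption 9. Gradient methods can escape Theorem 15 by adapting their step size (Xiao and Zhang, 2013). Coordinate minimization needs no such adaptation.

## 6 Conclusion

On $\ell_1$ regularized problems, cyclic coordinate descent can need a number of sweeps proportional to the dimension. This behavior requires many coordinates to be near their thresholds at once. A small random perturbation prevents it for every coordinate smooth loss, and also produces a linear rate. For the Lasso, sparse eigenvalue conditions and warm starts have the same effect without any randomness.

Several questions remain. We do not know the best powers of $K$ and $\rho$ in Theorem 13, and ours are too large to predict running times. That theorem also requires the coordinate order to be independent of the perturbation. Theorem 14 treats only the squared loss, and it would be useful to extend it to generalized linear models and to folded concave penalties.

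## Appendix

### A Proof of Theorem 2

Put

$$c=\cos\frac\pi d,\qquad c_2=\cos\frac{2\pi}d,\qquad r=\sqrt{5c^2-1}-c,\qquad b=\frac c{3c+r}.$$

Then $0<r<c$, so $1/4<b<1/3$. From $r^2+2rc=4c^2-1$ we obtain $(c-r)(3c+r)=1-c^2$, and hence

$$r^2=c_2+b(1-c_2),\qquad2rc=1+c_2-b(1-c_2). \tag{14}$$

Take the unit columns

$$a_j=\big(\sqrt{1-b}\cos(2\pi j/d),\ \sqrt{1-b}\sin(2\pi j/d),\ \sqrt b\big).$$

Their inner products are $\langle a_j,a_{j-l}\rangle=\chi(l):=b+(1-b)\cos(2\pi l/d)$, with indices modulo $d$. For complex $\omega$ with $|\omega|>1$, summing geometric series and using (14) gives

$$\sum_{l=0}^{d-1}\chi(l)\omega^l=(1-\omega^d)\Big[\frac b{1-\omega}+\frac{(1-b)(1-c_2\omega)}{1-2c_2\omega+\omega^2}\Big]=\frac{(1-\omega^d)(1-2rc\,\omega+r^2\omega^2)}{(1-\omega)(1-2c_2\omega+\omega^2)} .$$

This vanishes at $\omega=(re^{i\pi/d})^{-1}$. For any $\alpha>0$, the sequence $v_t=\alpha r^t\sin(\pi t/d)$ therefore satisfies

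$$\sum_{l=0}^{d-1}\chi(l)\,v_{t-l}=0,\qquad v_{t+d}=-r^dv_t . \tag{15}$$

Let $x^\star=(v_1,\dots,v_d)\ge0$. The third entry of $Xx^\star$ is positive, so we can choose $\alpha$ with $\|Xx^\star\|=\lambda$. Set $y=Xx^\star+(0,0,\lambda/\sqrt b)$. Then $\|y\|\le3\lambda$, and $\langle a_j,y-Xx^\star\rangle=\lambda$ for every $j$. Thus $x^\star$ is optimal, and by (3),

$$G(x)=\tfrac12\|X(x-x^\star)\|^2\qquad\text{for all }x\ge0.$$

We claim that sweep $k$ sets coordinate $j$ to

$$x_j^\star-v_{j+kd}=\big(1-(-r^d)^k\big)x_j^\star .$$

For $k=0$ this describes the starting point. Suppose it holds for all earlier updates, and insert the proposed value at time $t=j+kd$. By (15), the inner product of $a_j$ with the resulting residual is $\lambda+\sum_l\chi(l)v_{t-l}=\lambda$. The proposed value is nonnegative, so it satisfies the optimality condition of the coordinate update. That update has a unique solution, which proves the claim.

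It follows that $G(x^{(k)})=r^{2dk}\lambda^2/2$. By (14), $r^2\ge c_2\ge1-20/d^2$, and Bernoulli's inequality finishes the proof. ∎

### B Proof of Lemma 4

In (a), $W_j(t)=e^{K(t/\lambda-1)}/d$ on the support of $\lambda_j$, so the required inequality holds there with equality.

For (b), let $\bar a_j$ and $A_j$ be the original and perturbed columns. Gaussian concentration gives $\mathbb P(\|A_j-\bar a_j\|>1/2)\le(\beta/d)^2$. Hence, with probability at least $1-\beta$, all columns satisfy $\langle A_j,\bar a_j\rangle\ge0$ and $\|A_j\|\le2$. Condition on this event and on the directions $a_j=A_j/\|A_j\|$. The normalized loss is then fixed, and the weights $\lambda_j=2\lambda/\|A_j\|\ge\lambda$ are independent.

Fix $j$ and put $c=\langle a_j,\bar a_j\rangle\in[0,1]$. Before truncation at $2$, the length $\|A_j\|$ has conditional density $q\propto e^{-\psi}$, where

$$\psi(t)=\frac{(t-c)^2}{2\sigma^2}-(n-1)\log t .$$

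Write $P(t)=\int_t^\infty q$. The mode $t_0$ solves $t_0(t_0-c)=(n-1)\sigma^2$, so $\sigma\sqrt{n-1}\le t_0\le3/2$. Consequently $\sigma^{-2}\le\psi''\le2\sigma^{-2}$ on $[t_0,\infty)$.

Let $t\ge t_0$ and $w=\psi'(t)\ge0$. Integrating $q(t+u)\ge q(t)e^{-wu-u^2/\sigma^2}$ over $0\le u\le(w+1/\sigma)^{-1}$ gives

$$q(t)\le2(w+1/\sigma)P(t).$$

In particular $q(t_0)\le2/\sigma$. The upper bound on $\psi''$ also gives $\psi(t)-\psi(t_0)\ge\sigma^2w^2/4$, so

$$q(t)\le(2/\sigma)e^{-\sigma^2w^2/4}.$$

Use the first bound when $\sigma w\le2\sqrt{\log d}$, and the second otherwise. This yields

$$q(t)\le K_0\big(P(t)+1/d\big),\qquad K_0=(2+4\sqrt{\log d})/\sigma .$$

The same inequality holds for $t<t_0$, since there $q(t)\le q(t_0)$ and $P(t)\ge P(t_0)$.

The lower bound on $\psi''$ gives $q(t+u)\le q(t)e^{-u^2/(2\sigma^2)}$ for $t\ge t_0$ and $u\ge0$. Hence $P(2)\le e^{-1/(8\sigma^2)}\le d^{-2}$. The density $\tilde q$ and tail $\tilde P$ after truncation therefore satisfy $\tilde q\le2K_0(\tilde P+1/d)$.

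Finally, $\Phi_j(2\lambda/t)=\tilde P(t)$ and $\pi_j(2\lambda/t)=\tilde q(t)\,t^2/(2\lambda)\le2\tilde q(t)/\lambda$. Assumption 3 follows with $K=4K_0$. ∎

### C Proof of Lemma 11

We use the dyadic decomposition of Rademacher and Menshov. Put $\Gamma=\|h\|+\|h_{I_q\setminus T}\|_1/\sqrt p$. For disjoint subsets $J_1,J_2,\dots$ of $I_q$, (10) and Minkowski's inequality give

$$\sum_b\|Xh_{J_b}\|^2\le L\Gamma^2 . \tag{16}$$

Let $I_0=\emptyset$, and let $i(l)=2^l\lfloor i/2^l\rfloor$. For $1\le i\le q$ we have $i(0)=i$ and $i(\ell)=0$, so

$$h_{I_i}=\sum_{l=0}^{\ell-1}h_{I_{i(l)}\setminus I_{i(l+1)}} .$$

Fix $l$. Every nonempty set occurring at this level has the form $J_b=I_{b+2^l}\setminus I_b$, where $b$ is a multiple of $2^{l+1}$. These sets are disjoint, and each occurs for at most $2p$ values of $i$. By Assumption 9 and (16),

$$\sum_{i=1}^q\big\langle a_{j_i},Xh_{I_{i(l)}\setminus I_{i(l+1)}}\big\rangle^2\le L\sum_b\|Xh_{J_b}\|^2\le L^2\Gamma^2 .$$

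The triangle inequality over the $\ell$ levels gives the bound $\ell L\Gamma$. ∎
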